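# A width threshold for model-dependent generalization bounds for interpolating networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-dependent generalization bound is computed from the trained model, the sample size and the confidence parameter, and it holds under every distribution. Bartlett and Long showed that, subject to a monotonicity condition, such bounds fail to certify benign overfitting in linear regression. Their motivating question was whether good bounds exist for interpolating networks. We answer it for two-layer ReLU networks with a large random initialization that fit $n$ high-dimensional examples with the least change to the first layer. The answer changes at width of order $n$. At width $o(n)$, on a simple distribution where the network approaches an arbitrarily small Bayes risk, every valid high-confidence bound exceeds the risk of the zero predictor. No monotonicity is assumed. At width a large constant times $n$, one bound is valid for all distributions and is within $O(n^{-1/4})$ of the true risk whenever the input Gram matrix has least eigenvalue bounded below and the labels have a bounded density. It needs only logarithmically many bits of each weight.

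## 1 Introduction

Neural networks can fit noisy data exactly and still predict well [Z+17]. In linear regression, this benign overfitting can be explained using the spectrum of the covariance [BLLT20, KZSS21], which requires detailed knowledge of the distribution. Classical bounds for networks, such as [BFT17], instead measure the complexity of the trained weights and hold under every distribution. They are based on norms, and fitting noise makes the norms large.

Bartlett and Long [BL21] asked whether interpolating networks admit any good bounds. They considered all bounds that are functions of the output model, the sample size $n$ and the confidence parameter. For least-norm *linear* regression, they proved that any such bound that does not deteriorate quickly with $n$ (is "bounded antimonotonic") is loose by a constant on some benign distribution, for most $n$. Nagarajan and Kolter [NK19] gave examples in which two-sided uniform convergence fails. Gastpar et al. [GNSW24] studied which algorithms have bounds, computed from the whole sample, that are tight for every distribution. These results leave open what the weights of an interpolating network can certify.

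In this paper, we study two-layer ReLU networks of width $m$ whose first layer is trained, as in [A+19], in the lazy regime of large initialization [COB19]. We exhibit one distribution on which overfitting is benign both for $\log n\ll m\ll n$ and for $m\gg n$, with the same limiting risk. For the narrow networks, every model-dependent bound is vacuous at high confidence. For the wide networks, a single bound is asymptotically exact, on this distribution and on a large class of others. Thus, in dimension $d$, about $d\log n$ parameters are enough for the network to generalize, but order $nd$ parameters are necessary and sufficient for its weights to certify this.

The intuition for the lower bound is that $O(m)$ examples can dictate the whole weight matrix, as in machine teaching [LZ16]. When $m\ll n$, these examples need little probability mass. The remaining mass can be placed on examples that the network memorizes without generalizing, and rotation invariance hides their presence. For the upper bound, the weights of a wide network determine the training sample, even against adversarially chosen competing samples. A bound can therefore run cross-validation on that sample.

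Recovering training data from weights has been studied empirically [H+22], at infinite width [L+24], and at finite width [IBTM25, TMMC26]. In particular, Iurada et al. [IBTM25] identified $nd$ parameters as the relevant scale for random features. Our recovery argument uses the low rank of the weight change together with the structure of the ReLU gates. Dimitrov et al. [DBMV24] used this combination to invert a gradient, and the idea that the span of random binary vectors contains few other binary vectors goes back to Odlyzko [O88]. Analyzing cross-validation through stability goes back to Rogers and Wagner [RW78].

## 2 Preliminaries and main results

An example is a pair $(x,y)$, where $x$ is a unit vector in $\mathbb R^d$ and $y\in[-1,1]$. Let $U\in\mathbb R^{m\times d}$ have independent standard Gaussian entries and rows $u_j$. Fix signs $a_j\in\{\pm1\}$ and a scale $\rho>0$. For $W\in\mathbb R^{m\times d}$ with rows $w_j$, put $\tilde u_j=\rho u_j+a_jw_j$ and
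$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\big((\tilde u_j\cdot x)_+-(\rho u_j\cdot x)_+\big).$$
This is a ReLU network with its initial output subtracted, and $\|W\|_F$ is its distance from initialization. Writing $[t]$ for $t$ clipped to $[-1,1]$, the *risk* is
$$R_P(W)=\mathbf E_{(x,y)\sim P}\big([f_W(x)]-y\big)^2.$$

For a sample $S=((x_i,y_i))_{i\le n}$, let $X$ be the matrix with rows $x_i$. The *least-norm interpolant* $A(S)$ minimizes $\|W\|_F$ subject to $f_W(x_i)=y_i$ for all $i$. Ties are broken lexicographically, and $A(S)=0$ if no interpolant exists.

A *valid bound* is a function $\epsilon(W,n,\delta)$ such that, for all $U$, $n$, $\delta$ and all distributions $P$,
$$\Pr_{S\sim P^n}\big[R_P(A(S))\le\epsilon(A(S),n,\delta)\big]\ge1-\delta .$$
It may depend on $U$, $\rho$ and the signs, and it is Borel in $(U,W)$.

Fix $\eta\in(0,1/2]$ and a unit vector $\theta$, and let $\tau=\eta^2/720$. Let $P_\eta$ be the two-cluster distribution
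$$x=\sqrt{1-\tau}\,s\theta+\sqrt\tau\,z,\qquad y=(1-\eta)s+\xi,$$
where $s$, $z$ and $\xi$ are independent and uniform on $\{\pm1\}$, the unit sphere of $\theta^\perp$, and $[-\eta,\eta]$ respectively. Its Bayes risk is $\eta^2/3$, and the zero predictor has risk $(1-\eta)^2+\eta^2/3<1$.

**Theorem 1.** *Let $d,m,\rho,\delta$ depend on $n$, with $d/n\to\infty$, $m/\log n\to\infty$, $\rho\ge n^3m$ and $\delta\to0$. Probabilities are over $U$ and $S\sim P_\eta^n$.*

*(a) If $m/n\to0$ or $m/n\to\infty$, then $A(S)$ interpolates $S$ with probability tending to one, and $R_{P_\eta}(A(S))\to\eta^2/3$ in probability.*

*(b) Suppose that $m=o(n)$ and $\delta\le e^{-m}$, or that $m=o(n/\log n)$ and $\delta\le n^{-2}$. Then for every valid bound and every $c<1$,*
$$\Pr[\epsilon(A(S),n,\delta)\ge c]\to1.$$

*(c) There is a valid bound $\epsilon^*$, not depending on $\eta$, and a constant $c_\eta$ such that, if $m\ge c_\eta n$ and $\log(1/\delta)=o(n)$, then*
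$$\epsilon^*(A(S),n,\delta)-R_{P_\eta}(A(S))\to0\quad\text{in probability.}$$

The choice $\delta=e^{-m}$ in (b) satisfies $\log(1/\delta)=o(n)$, so the width in (c) is optimal up to a constant factor. For $\delta=n^{-2}$, it is optimal up to a factor of $\log n$. Part (c) is an instance of the following result.

**Theorem 2.** *There are absolute constants $c_0,c_1,c_2$ and a valid bound $\epsilon^*$ with the following properties. Let $\zeta=(nmd)^{-c_0}$.*

*(a) For every $U$ and $P$, with probability at least $1-\delta$, every $\widehat W$ with $\|\widehat W-A(S)\|_F\le\zeta$ satisfies $R_P(A(S))\le\epsilon^*(\widehat W,n,\delta)$.*

*(b) Suppose that, under $P$, the label has a conditional density bounded by $n$. Let $\lambda\in(0,1]$, $m\ge c_1n\log(2/\lambda)/\lambda$ and $\rho\ge n^3m$. With probability at least $1-\delta-c_2/n-\Pr[\lambda_{\min}(XX^\top)<\lambda]$ over $U$ and $S$, every such $\widehat W$ satisfies*
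$$\epsilon^*(\widehat W,n,\delta)\le R_P(A(S))+\frac{c_2}{\lambda}\left(\frac{\log(4/\delta)}n\right)^{1/4}.$$

At a larger width, such a bound can be evaluated efficiently.

**Theorem 3.** *There is a randomized valid bound that can be computed from the exact weights with one eigendecomposition and $\mathrm{poly}(n,m,d,\log(1/\delta))$ operations on real numbers, and that satisfies Theorem 2(b) with $\widehat W=A(S)$ whenever $m\ge c_1n^3/\lambda$.*

Our definition of validity differs from that of [BL21] in two ways. First, we impose no antimonotonicity. The bound $\epsilon^*$ uses the exact value of $n$, and so it can detect the repeated examples on which their proof relies. Second, we bound the risk rather than the excess risk. A sample cannot certify that the Bayes risk is positive, since the uniform distribution on far more than $n^2$ draws from $P_\eta$ is noise-free and produces almost the same samples. The hard distributions in Theorem 1(b) are noise-free, so that part holds for excess risk bounds as well.

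We treat $U$ as a fixed part of the model, and the hard distributions depend on it. The lower bound does not address constant $\delta$, or bounds that are valid only on average over $U$. We also do not treat small initialization or $d<n$.

## 3 Proof of Theorem 1

Assume from now on that $\rho\ge n^3m$. Define the gate vector $g(x)=(1[u_j\cdot x>0])_{j\le m}$, the feature $\phi(x)=g(x)x^\top/\sqrt m$, and the linear model $h_W(x)=\langle W,\phi(x)\rangle$. Note that $\|\phi(x)\|_F\le1$. Let $\mu=1/(n^2m)$, and call $x$ *safe* if $|u_j\cdot x|>\mu$ for all $j$.

For a sample $S$, write $g_i=g(x_i)$, $K=(\langle\phi(x_i),\phi(x_l)\rangle)_{i,l}$ and $\kappa=\lambda_{\min}(K)\le1$. Let $\bar W(S)$ be the least-norm least-squares fit of the linear model. Call $S$ *regular* if its inputs are safe and $\kappa\ge1/n$. In that case
$$\bar W(S)=\sum_i\alpha_i\phi(x_i),\qquad\alpha=K^{-1}y,\qquad\|\bar W(S)\|_F^2\le n/\kappa\le n^2.$$

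**Lemma 4.** *If $\|W\|_F\le n$ and $|u_j\cdot x|>\mu$, then $\tilde u_j\cdot x$ has the sign of $u_j\cdot x$. In particular, $f_W=h_W$ on safe inputs. If the inputs of $S$ are safe, $h_{\bar W(S)}$ interpolates $S$, and $\|\bar W(S)\|_F\le n$, then $A(S)=\bar W(S)$.*

**Proof.** The first claim follows from $|w_j\cdot x|\le n\le\rho\mu$. For the last, the two interpolation problems coincide on the ball of radius $n$, and this ball contains the unique solution of the linear one. ∎

On such samples, gradient descent on the squared loss from $W=0$ with a small step size also converges to $A(S)$, because the iterates for the linear model stay in this ball.

Let $H$ be the orthogonal complement of $\mathrm{span}(\theta,u_1,\dots,u_m)$, and let $\Pi$ be the projection onto $H$. Let $\mathcal O$ be the group of orthogonal maps that fix $H^\perp$ pointwise. Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, and put $\iota=\mathbf 1/\sqrt m$. The next lemma is proved in Appendix A.

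**Lemma 5.** *Theorem 1(a) holds. Under the standing assumptions of Theorem 1, with probability tending to one, $S$ is regular and $XX^\top\succeq(\tau/2)I$. If $m=o(n)$, then with probability tending to one we also have $UU^\top\succeq I$, and $W=\bar W(S)$ satisfies*
$$\|W\|_F\le n/2,\qquad W\Pi W^\top\succeq n\,\iota\iota^\top.\tag{1}$$

We now show that a valid bound is large on most rotations of any matrix that satisfies (1).

**Lemma 6.** *Suppose that $n\ge3$, $UU^\top\succeq I$ and $D:=d-2m-2>n$. For $q\in(0,1)$, let*
$$r=(1-q)(1-n/D)(1-3/n).$$
*Let $\pi_n$ be the probability that $n$ independent draws include all of $2m+2$ given outcomes, each of probability $q/(2m+2)$. If $W$ satisfies (1), $\epsilon$ is valid, and $O$ is uniform on $\mathcal O$, then*
$$\Pr_O\big[\epsilon(WO^\top,n,\delta)<r\big]\le(n+1)\delta/\pi_n.$$

**Proof.** We build a distribution $Q$ with $2m+2$ *teaching* outcomes, each of probability $q/(2m+2)$, and $D$ *fresh* outcomes, each of probability $(1-q)/D$. For $n$ draws, let $\Lambda\subseteq\{1,\dots,D\}$ be the set of fresh outcomes that occur. For some $N\in\{0,\dots,n\}$, the event
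$$\mathcal E=\{\text{all teaching outcomes occur, and }|\Lambda|=N\}$$
has probability at least $\pi_n/(n+1)$. Fix this $N$.

Put $M=W\Pi W^\top$ and $b=1-1/n$. Choose $F\in\mathbb R^{m\times d}$ and $z_0,\dots,z_D$ so that the rows of $F$ and the $z_\ell$ together form an orthonormal set in $H$. Using (1), define
$$W_0=W(I-\Pi)+(M-Nb^2\iota\iota^\top)^{1/2}F,\qquad W_\Lambda=W_0+b\,\iota\sum_{\ell\in\Lambda}z_\ell^\top .$$
Then $\|W_0\|_F\le n/2$ and $W_0z_\ell=Uz_\ell=0$. If $|\Lambda|=N$, then $W_\Lambda(I-\Pi)=W(I-\Pi)$ and $W_\Lambda\Pi W_\Lambda^\top=M$. Hence $W_\Lambda$ lies in the $\mathcal O$-orbit of $W$.

For $g\in\{0,1\}^m$, let $v_g$ be the least-norm solution of $Uv_g=2\mu(2g-\mathbf 1)$. It lies in $H^\perp$ and has norm at most $2/n^2$. Let $e_j$ be the standard basis vectors of $\mathbb R^m$, and let $w_{0j}$ be the rows of $W_0$. Choose $t>0$ so small that $\|tw_{0j}\|\le2/n^2$ and $\|tUw_{0j}\|_\infty\le\mu/2$ for all $j$. The teaching inputs are the normalizations of
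$$z_0+v_{e_j},\quad z_0+v_{e_j}+tw_{0j}\quad(j\le m),\qquad z_0+v_{\mathbf 1},\quad z_0+2v_{\mathbf 1}.$$
The fresh inputs are the normalizations of $z_\ell+v_{\mathbf 1}$ for $1\le\ell\le D$. Before normalization, all these vectors have norms in $[1,1.1]$. So every input is safe, and its gate vector is the subscript of the $v_g$ used to form it.

Label all inputs by $h_{W_{\{1,\dots,D\}}}$. The teaching labels have magnitude at most $2/n$. The fresh labels equal $(b+\iota^\top W_0v_{\mathbf 1})/\nu$, where $\nu^2=1+\|v_{\mathbf 1}\|^2$ and $|\iota^\top W_0v_{\mathbf 1}|\le1/n$. Thus all labels lie in $[-1,1]$.

Suppose that $\mathcal E$ occurs. Taking differences within the pairs of teaching inputs, the span of the sample's features contains every $e_jw_{0j}^\top$ and also $\mathbf 1v_{\mathbf 1}^\top$. It therefore contains $\mathbf 1z_\ell^\top$ for $\ell\in\Lambda$, and so it contains $W_\Lambda$. Since $h_{W_\Lambda}$ interpolates the sample, $\bar W(S)=W_\Lambda$, and Lemma 4 gives $A(S)=W_\Lambda$. On each fresh input outside $\Lambda$, the squared error is $b^2/\nu^2\ge1-3/n$. Hence $R_Q(A(S))\ge r$.

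Now apply $O\in\mathcal O$ to all inputs. This does not change $Ux$. So, on $\mathcal E$, the output becomes $W_\Lambda O^\top$ and its risk under the rotated distribution is at least $r$. Validity for that distribution gives
$$\Pr\big[\mathcal E\text{ and }\epsilon(W_\Lambda O^\top,n,\delta)<r\big]\le\delta .$$
Average over $O$. On $\mathcal E$, the matrix $W_\Lambda O^\top$ is distributed as $WO^\top$, so the left side averages to $\Pr[\mathcal E]\cdot\Pr_O[\epsilon(WO^\top,n,\delta)<r]$. ∎

To prove Theorem 1(b), fix $q\in(0,1)$ with $q<1-c$, so that $r>c$ for large $n$. Given $U$, the distribution $P_\eta$ is $\mathcal O$-invariant, so $\bar W(S)$ and $\bar W(S)O^\top$ have the same law. Condition (1) is also invariant. Lemmas 4–6 therefore give
$$\Pr[\epsilon(A(S),n,\delta)<c]\le o(1)+(n+1)\delta/\pi_n.$$
If the number of draws is Poisson with mean $n/2$, the counts of the outcomes are independent, and the number of draws exceeds $n$ with probability at most $e^{-n/8}$. Thus
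$$\pi_n\ge\big(1-e^{-qn/(4m+4)}\big)^{2m+2}-e^{-n/8}.$$
The right side is $e^{-o(m)}$ if $m=o(n)$, and $1-o(1)$ if $m=o(n/\log n)$. Since $m/\log n\to\infty$, we get $(n+1)\delta/\pi_n\to0$ in both cases of (b).

Part (c) follows from Lemma 5 and Theorem 2 with $\lambda=\tau/2$. ∎

## 4 Proof of Theorem 2

We first construct a bound that sees the sample. Let $L=\log(4/\delta)$ and $k=\min\{n,\lceil\sqrt{nL}\rceil\}$. For $T\subseteq\{1,\dots,n\}$ of size $k$, let $W_T$ be $\bar W$ applied to the examples outside $T$. With $\mathbf E_T$ denoting the average over these sets, put
$$\mathrm{CV}(S)=\mathbf E_T\,\frac1k\sum_{i\in T}\big([h_{W_T}(x_i)]-y_i\big)^2.$$

**Lemma 7.** *There is an absolute constant $c_3$ such that, for every $U$ and $P$, with probability at least $1-\delta$, either $S$ is not regular or*
$$|R_P(A(S))-\mathrm{CV}(S)|\le c_3(L/n)^{1/4}/\kappa .$$

**Proof.** Losses lie in $[0,4]$, so we may assume that $L\le n$. Let $\bar R(V)$ be the risk of $[h_V]$. We use three events, whose failure probabilities sum to at most $4e^{-L}=\delta$.

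First, if the unsafe inputs have probability more than $L/n$, then $S$ is regular with probability at most $e^{-L}$. Otherwise, for regular $S$ and $W=A(S)$, Lemma 4 gives $|R_P(W)-\bar R(W)|\le4L/n$.

Second, let $Z=\mathrm{CV}(S)-\mathbf E_T\bar R(W_T)$. Hoeffding's lemma for each $T$, followed by Jensen's inequality, gives $\mathbf Ee^{tZ}\le e^{2t^2/k}$ for all $t$. So $|Z|\le\sqrt{8L/k}$ with probability at least $1-2e^{-L}$.

Third, the functions $\min\{2,|h_V|\}$ with $\|V\|_F\le j$ have Rademacher complexity at most $j/\sqrt n$. Hence, with probability at least $1-e^{-L-j}$, their means exceed their empirical means by at most $2j/\sqrt n+\sqrt{2(L+j)/n}$ (see [BM02]). A union bound over integers $j\ge1$ shows that, with probability at least $1-e^{-L}$, all $V$ satisfy
$$\mathbf E_x\min\{2,|h_V(x)|\}\le\frac1n\sum_i\min\{2,|h_V(x_i)|\}+\frac{C(\|V\|_F+\sqrt L)}{\sqrt n},$$
where $C$ is an absolute constant.

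Suppose that $S$ is regular, and take $V=W-W_T$. Then $h_V(x_i)=0$ for $i\notin T$. The loss is $4$-Lipschitz in the clipped prediction, so
$$|\bar R(W)-\bar R(W_T)|\le 8k/n+4C\big(\|W-W_T\|_F+\sqrt L\big)/\sqrt n.$$
Since $W_T$ is the projection of $W$ onto the span of the features outside $T$,
$$\mathbf E_T\|W-W_T\|_F^2\le\mathbf E_T\Big\|\sum_{i\in T}\alpha_i\phi(x_i)\Big\|_F^2\le\frac kn\big(\|\alpha\|^2+\|W\|_F^2\big)\le\frac{2k}{\kappa^2}.$$
With our choice of $k$, each of the errors above is $O((L/n)^{1/4}/\kappa)$. ∎

Let $\Psi(S)=\min\{4,\mathrm{CV}(S)+c_3(L/n)^{1/4}/\kappa\}$ for regular $S$, and $\Psi(S)=4$ otherwise. Define
$$\epsilon^*(\widehat W,n,\delta)=\sup\big\{\Psi(S'):|S'|=n,\ \|A(S')-\widehat W\|_F\le\zeta\big\}.$$
Set $\epsilon^*=4$ if there is no such $S'$, or if $\rho<n^3m$. This function is semialgebraic in $(U,\widehat W)$, hence Borel. The true sample is among the $S'$, so Lemma 7 proves part (a).

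For part (b), we show that every $S'$ in the supremum is close to the true sample. Such an $S'$ need not be regular, so we start with a lemma about the nonlinear network.

**Lemma 8.** *Suppose that $|S|=n$ and $W=A(S)$ has rank at least $n$. Then $f_W$ interpolates $S$, and $W=\sum_ic_ix_i^\top$, where the $c_i$ form a basis of the column space of $W$ and the $x_i$ form a basis of its row space. There are numbers $\beta_i$ such that $c_{ij}=0$ if $\tilde u_j\cdot x_i<0$, and $c_{ij}=\beta_i$ if $\tilde u_j\cdot x_i>0$.*

**Proof.** Since $W\neq0$, it interpolates. Projecting its rows onto the span of the inputs preserves interpolation, so by minimality they lie in that span. The rank assumption then gives the decomposition.

Let $x_i^*$ be the dual basis in this span, so that $c_{ij}=w_j\cdot x_i^*$. Adding $tx_i^*$ to $w_j$ affects only neuron $j$ on example $i$. If that neuron is strictly inactive, interpolation is preserved for small $|t|$, and minimality forces $c_{ij}=0$. If neurons $j$ and $j'$ are strictly active, adding $tx_i^*$ to $w_j$ and subtracting it from $w_{j'}$ preserves interpolation for small $|t|$. This forces $c_{ij}=c_{ij'}$. ∎

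For $u\in\mathbb R^d$, let $\gamma(u)=(1[u\cdot x_i>0])_{i\le n}$. Put $p=\lambda/120$.

**Lemma 9.** *Suppose that $XX^\top\succeq\lambda I$, and fix $i\ne l$. Let $\Gamma\subseteq\{0,1\}^n$ be such that every assignment to the coordinates other than $i,l$ extends to a member of $\Gamma$. Then $\Pr[\gamma(u)\in\Gamma]\ge p$ for standard Gaussian $u$.*

**Proof.** The vector $Xu$ is distributed as $\omega+\sqrt\lambda\,\omega'$, where $\omega\sim\mathcal N(0,XX^\top-\lambda I)$ and $\omega'\sim\mathcal N(0,I)$ are independent. The coordinates $\omega_i,\omega_l$ are jointly distributed as inner products of a standard planar Gaussian with two vectors of norm at most one. So both lie in $[-\sqrt\lambda,\sqrt\lambda]$ with probability at least $1-e^{-\lambda/2}\ge\lambda/3$. Condition on such an $\omega$ and on the coordinates of $\omega'$ other than $i,l$. Each of the four values of $(\gamma_i,\gamma_l)$ then has probability at least $\Pr[\mathcal N(0,1)>1]^2>1/40$. ∎

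We will use the following relative form of uniform convergence.

**Lemma 10** ([LLS01]; see [HS11])**.** *Take $m\ge Cv\log(1/p)/p$ independent draws, where $C$ is a sufficiently large absolute constant and $p\le1/2$. With probability at least $1-e^{-v}$, every set $E$ in a given class of VC dimension at most $v$ has empirical frequency within $\max\{\Pr[E],p\}/20$ of $\Pr[E]$.*

By taking $c_2$ large, we may assume that $n$ is large, $L\le n$ and $\lambda\ge n^{-1/4}$. Let $G\in\{0,1\}^{n\times m}$ have rows $g_i$, so that its columns are the $\gamma(u_j)$.

**Lemma 11.** *Under the assumptions of Theorem 2(b), condition on any $X$ with $XX^\top\succeq\lambda I$. With probability $1-O(1/n)$, the following hold.*

1. *For all $i,j$, we have $|u_j\cdot x_i|\ge2\mu$, $\|u_j\|\le nmd$ and $m/3\le\|g_i\|^2\le2m/3$.*
2. *We have $\kappa\ge\lambda/3$, and $|\alpha_i|\ge n^{-3}$ for all $i$.*
3. *For all $r>0$, $t\in\mathbb R$ and $b\in\mathbb R^n$ with two coordinates of magnitude greater than $2r$, at least $pm/2$ coordinates of $G^\top b$ are at distance greater than $r$ from $\{0,t\}$.*
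4. *For all $b$, we have $\|G^\top b\|\ge\|b\|/(3\sqrt n)$.*
5. *For every unit $x$ in the span of the inputs, at most $pm/10$ indices $j$ have $|u_j\cdot x|\le2\mu$.*

**Proof.** Item 1 follows from the bound on the Gaussian density, Markov's inequality and Hoeffding's inequality.

For item 2, write $\circ$ for the entrywise product. The Schur product theorem gives
$$K=(GG^\top/m)\circ(XX^\top)\succeq\lambda\,\mathrm{diag}(\|g_i\|^2/m).$$
Also $(K^{-1})_{ii}\ge1/K_{ii}\ge1$. So, given $U$, $X$ and the other labels, $\alpha_i$ has density at most $n$. A union bound completes item 2.

For item 3, suppose that $|b_i|,|b_l|>2r$. As $(\gamma_i,\gamma_l)$ varies with the other coordinates fixed, $b\cdot\gamma$ takes three values that are pairwise more than $2r$ apart. One of them is farther than $r$ from $\{0,t\}$. By Lemma 9, the set $\{u:\mathrm{dist}(b\cdot\gamma(u),\{0,t\})>r\}$ has probability at least $p$. For item 4, a unit vector $b$ has a coordinate of magnitude at least $n^{-1/2}$, so the same conclusion holds with $t=0$ and $r=1/(3\sqrt n)$. For item 5, the set $\{u:|u\cdot x|\le2\mu\}$ has probability at most $2\mu\le p/20$.

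Each of these sets is a Boolean combination of at most four halfspaces in $\gamma(u)$ or in $Xu$. They form a class of VC dimension $O(n)$, and Lemma 10 gives items 3–5. ∎

**Lemma 12.** *If $c_0$ is large enough, then on the event of Lemma 11, every sample $S'$ of size $n$ with $\|A(S')-A(S)\|_F\le2\zeta$ has $\Psi(S')\le\Psi(S)+1/n$.*

**Proof.** Call a quantity *small* if its norm is at most $(nmd)^C\zeta$, for an absolute constant $C$ that does not depend on $c_0$. We use this convention a bounded number of times. Choosing $c_0$ last therefore makes all small quantities less than any prescribed power of $1/(nmd)$.

The sample $S$ is regular, so $W:=A(S)=G^\top B$, where $B$ has rows $\alpha_ix_i/\sqrt m$. By items 2 and 4, the $n$th singular value of $W$ is at least $n^{-3}\sqrt{\lambda/(9nm)}$. Also $\|W\|_F^2\le3n/\lambda$. Hence $W':=A(S')$ has $\|W'\|_F\le n$, and its $n$th singular value is at least half that of $W$. Lemma 8 gives $W'=\sum_ic_ix_i'^\top$, of rank exactly $n$.

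*Step 1: the subspaces are close.* A unit vector in the column space of $W'$ equals $W'v$ for some $v$ with $\|v\|\le(nmd)^C$. It is therefore within a small distance of $Wv$. The same argument applies to row spaces, so each $x_i'$ is within a small distance of a unit vector in the span of the true inputs. By items 1 and 5, the set $J_i=\{j:|u_j\cdot x_i'|\le\mu\}$ has at most $pm/10$ elements. By Lemmas 4 and 8,
$$c_i=\beta_i\,g(x_i')\quad\text{outside }J_i.\tag2$$

*Step 2: two-valued vectors.* Let $c$ be a unit vector in the column space of $W'$ whose coordinates lie in a set $\{0,t\}$, with at most $pm/5$ exceptions. We claim that $c$ is within a small distance of $\pm g_l/\|g_l\|$ for some $l$. By Step 1, $\|c-G^\top b\|\le r$ for some $b$ and some small $r>0$. By item 3, all coordinates of $b$ but one, say $b_l$, have magnitude at most $2r$. So $\|c-b_lg_l\|\le r+2rn\sqrt m$, which proves the claim.

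*Step 3: matching the gates.* Apply Step 2 to $c_i/\|c_i\|$, obtaining an index $l(i)$. Outside $J_i$, the vector $g_{l(i)}$ has both zeros and ones, by item 1. The nonzero entries of its normalization are at least $m^{-1/2}$. Comparing with (2), we find that $\beta_i\ne0$, that $g(x_i')=g_{l(i)}$ outside $J_i$, and that $c_i/\beta_i-g_{l(i)}$ is small.

Suppose that $l(i)=l(i')$ with $i\ne i'$. Then $c_i/\beta_i-c_{i'}/\beta_{i'}$ is a nonzero vector in the column space of $W'$, supported on $J_i\cup J_{i'}$. By Step 2, its normalization is within a small distance of some $\pm g_l/\|g_l\|$. This is impossible, because $g_l$ has at least $m/3>pm/5$ ones. After reordering $S'$, we therefore have $l(i)=i$.

*Step 4: matching the examples.* Write $W'=G'^\top B'$, where $G'$ has rows $c_i/\beta_i$ and $B'$ has rows $\beta_ix_i'$. Then $G'-G$ is small, and so is
$$G'^\top(B'-B)=W'-W-(G'-G)^\top B.$$
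By item 4, $B'-B$ is small. The rows of $B$ have norm at least $n^{-3}m^{-1/2}$, so $x_i'$ is within a small distance of $x_i$ or of $-x_i$. By item 1, $x_i'$ is safe, with gate vector $g_i$ or $\mathbf 1-g_i$ respectively. Step 3 excludes the second case. Thus $\phi(x_i')-\phi(x_i)$ is small. Since $y_i'=h_{W'}(x_i')$, so is $y_i'-y_i$.

It follows that the two kernel matrices differ by a small amount, so $S'$ is regular. Each held-out prediction equals $K_{i,T^c}K_{T^c,T^c}^{-1}y_{T^c}$, and $K_{T^c,T^c}\succeq(\lambda/3)I$. Hence these predictions, and also $1/\kappa$, change by small amounts when $S$ is replaced by $S'$. ∎

If $\|\widehat W-A(S)\|_F\le\zeta$, then Lemma 12 applies to every $S'$ in the definition of $\epsilon^*(\widehat W,n,\delta)$. Together with Lemma 7 and $\kappa\ge\lambda/3$, this gives
$$\epsilon^*(\widehat W,n,\delta)\le\Psi(S)+\frac1n\le R_P(A(S))+\frac{6c_3}\lambda\Big(\frac Ln\Big)^{1/4}+\frac1n,$$
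which proves part (b). ∎

## A Proof of Lemma 5

Constants here may depend on $\eta$. We use two standard facts.

- The singular values of an $n\times N$ standard Gaussian matrix with $n\le N$ lie within $2\sqrt n$ of $\sqrt N$, with probability at least $1-2e^{-n/2}$ [V12].
- For uniformly bounded classes of VC dimension or pseudo-dimension $o(n)$, empirical means converge uniformly to expectations, at a rate independent of the distribution [H92].

### A.1 The kernel matrix

Let $Z$ have rows $z_i$, let $\mathbf s=(s_i)_{i\le n}$, and put $y^*=(1-\eta)\mathbf s$, so that $y=y^*+\xi$. Writing the $z_i$ as normalized Gaussian vectors shows that $\|ZZ^\top-I\|=o_P(1)$. Hence $XX^\top\succeq\tau ZZ^\top\succeq(\tau/2)I$ with probability tending to one.

Write $K=K_1+K_2$, where
$$K_1=(1-\tau)(GG^\top/m)\circ\mathbf s\mathbf s^\top,\qquad K_2=\tau(GG^\top/m)\circ ZZ^\top.$$
The matrix $K_1$ is positive semidefinite and has rank at most $m$. Since $m/\log n\to\infty$, all the $\|g_i\|^2/m$ tend uniformly to $1/2$ in probability. The Schur product theorem then gives
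$$\|K_2-(\tau/2)I\|=o_P(1).\tag3$$
An input is unsafe with probability at most $m\mu=n^{-2}$. So, with probability tending to one, $S$ is regular, $\kappa\ge\tau/3$, and $W=\bar W(S)=A(S)$ has $\|W\|_F^2\le3n/\tau\le n^2/4$.

Let $W^*=2(1-\eta)\iota\theta^\top/\sqrt{1-\tau}$. Then $h_{W^*}(x_i)=2y_i^*\|g_i\|^2/m$, whose mean squared difference from $y_i^*$ is at most $1/m$. The map $V\mapsto K^{-1}(h_V(x_i))_{i\le n}$ has norm $\kappa^{-1/2}$. Therefore
$$\|K^{-1}y^*\|=O_P\big(1+\sqrt{n/m}\big).\tag4$$

For Theorem 1(a), it suffices to show that $h_W(x)-(1-\eta)s=o_P(1)$ for an independent test input $x$ with sign $s$. Indeed, $x$ is safe with probability tending to one, and the clipped predictions are bounded.

### A.2 Wide networks

Suppose that $m/n\to\infty$. Over $U$, the quantity $\langle\phi(x),\phi(x')\rangle$ has variance at most $1/m$ and mean $\Theta(x\cdot x')$, where $\Theta(t)=t(\pi-\arccos t)/(2\pi)$. Define
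$$\Delta(x,x')=\langle\phi(x),\phi(x')\rangle-\Theta((1-\tau)ss').$$
The function $\Theta$ is bounded and is differentiable at $\pm(1-\tau)$, and $\mathbf E(z\cdot z')^2=1/(d-1)$. So, for independent inputs with given signs, $\mathbf E\Delta^2=O(1/m+1/d)$. Also $|\Delta|\le2$ always.

Condition on the signs. We may assume that each cluster has at least $n/3$ training points. Let $w$ be the uniform probability vector on $\{i:s_i=s\}$. Let $k_x=(\langle\phi(x),\phi(x_i)\rangle)_i$ and $e=k_x-Kw$. Then
$$e_i=\Delta(x,x_i)-\sum_lw_l\Delta(x_l,x_i),$$
so $\mathbf E\|e\|^2=O(n/m+n/d+1/n)\to0$. Now
$$h_W(x)=k_x^\top K^{-1}y=(1-\eta)s+w\cdot\xi+e^\top K^{-1}y^*+e^\top K^{-1}\xi.$$
The last three terms are $o_P(1)$, by (4) and because $\xi$ is centered and independent of $(w,e,K)$.

### A.3 Narrow networks

Suppose that $m=o(n)$. Let $\xi'$ be the projection of $\xi$ onto the kernel of $K_1$, so that $\mathbf E\|\xi-\xi'\|^2\le m$. By (3), $\|K(2\xi'/\tau)-\xi\|=o_P(\sqrt n)$. Together with (4), this gives
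$$\|\alpha-2\xi/\tau\|=o_P(\sqrt n).\tag5$$

Write
$$h_W(x)=(W\theta)\cdot\psi(x)+\sqrt{\tau/m}\,g(x)^\top Wz,\qquad\psi(x)=\sqrt{(1-\tau)/m}\,s\,g(x).$$
The second term has mean square at most $\|W\|_F^2/(d-1)=o_P(1)$. On the training inputs, the first term has values $K_1\alpha=y-K_2\alpha$. By (3) and (5), this vector is within $o_P(\sqrt n)$ of $y^*$. Given $U$, the functions $x\mapsto|[v\cdot\psi(x)]-(1-\eta)s|$, for $v\in\mathbb R^m$, have pseudo-dimension $O(m)$. By uniform convergence, the first term equals $(1-\eta)s+o_P(1)$ on a test input as well. This completes the proof of Theorem 1(a).

Since $m,n=o(d)$, the singular value bound gives $UU^\top\succeq I$ and $Z\Pi Z^\top\succeq I/2$ with probability tending to one. Then, for all $v\in\mathbb R^m$,
$$v^\top W\Pi W^\top v=\frac\tau m\Big\|\sum_i\alpha_i(g_i\cdot v)\Pi z_i\Big\|^2\ge\frac\tau{2m}\sum_i\alpha_i^2(g_i\cdot v)^2.$$
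The law of $x$ is symmetric, and $g(x)+g(-x)=\mathbf 1$ almost surely. So $|g(x)\cdot v|\ge|\mathbf 1\cdot v|/2$ with probability at least $1/2$. These events have VC dimension $O(m)$. Hence, with probability tending to one, for every $v$ at least $0.4n$ training inputs satisfy this inequality.

Also, $|\xi_i|\ge\eta/5$ with probability $0.8$. By (5), with probability tending to one, at least $0.7n$ indices have $|\alpha_i|\ge\eta/(3\tau)$. At least $n/10$ indices have both properties, so
$$v^\top W\Pi W^\top v\ge\frac\tau2\cdot\frac n{10}\cdot\frac{\eta^2}{9\tau^2}\cdot\frac{(\iota\cdot v)^2}4=n(\iota\cdot v)^2 .$$
This proves (1). ∎

## B Proof of Theorem 3

The procedure uses linear independence of entrywise products, as in [KT21], and simultaneous diagonalization [LRA93]. Let $\tilde U$ have rows $\tilde u_j$. Given $W$, it performs the following steps, and outputs $4$ if any step fails.

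1. Check that $\rho\ge n^3m$ and that $W$ has rank $n$. Compute the space $\mathcal L$ of symmetric $m\times m$ matrices whose columns and diagonal lie in the column space of $W$.
2. Draw independent Gaussian elements $Y_1,Y_2$ of $\mathcal L$. Scale the eigenvectors of $Y_1Y_2^+$ with nonzero eigenvalues to binary vectors $\hat g_1,\dots,\hat g_n$.
3. Solve $W=\sum_i\hat g_ib_i^\top$. Put $\hat x_i=\pm b_i/\|b_i\|$, with the sign chosen so that $g(\hat x_i)=\hat g_i$, and put $\hat y_i=h_W(\hat x_i)$.
4. Check that this is a regular sample $\hat S$ with $\bar W(\hat S)=W$. Check that the vectors $\hat g_i\circ\hat g_{i'}\circ\tilde U\hat x_l$, for $i\le i'$ and $l\le n$, are linearly independent.
5. Using random subsets $T$, estimate $\mathrm{CV}(\hat S)$ within $n^{-1/2}$, with failure probability at most $\delta/2$. Output the resulting estimate of $\Psi(\hat S)$ plus $n^{-1/2}$. Here CV and $\Psi$ use confidence parameter $\delta/2$.

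*Validity.* Suppose that $W=A(S)$ and the checks pass. Take $c_i,x_i,\beta_i$ from Lemma 8. Then
$$c_i\circ(c_i-\beta_i\mathbf 1)\circ\tilde Ux_i=0.$$
Expand $c_i=\sum_lt_l\hat g_l$, and expand $x_i\ne0$ in the basis $(\hat x_l)$. The independence in step 4 forces $t_lt_{l'}=0$ for $l\ne l'$. So each $c_i$ is a multiple of one $\hat g_l$. Since the $c_i$ are independent, after reordering we have $x_i=\pm\hat x_i$. With the minus sign, all neurons in the support of $\hat g_i$ would be strictly inactive at $x_i$, which would give $c_i=0$. Since $f_W$ interpolates both samples, $\hat S=S$. Validity now follows from Lemma 7.

*Tightness.* As before, assume that $\lambda\ge n^{-1/4}$, and condition on $X$ with $XX^\top\succeq\lambda I$. Lemma 11 applies, so with probability $1-O(1/n)$ the sample is regular and $A(S)=\bar W(S)$ has rank $n$.

Let $N=n(n+1)/2$ and $\chi_j=(\gamma_i(u_j)\gamma_{i'}(u_j))_{i\le i'}\in\mathbb R^N$. A nonzero linear functional of $\chi_j$ is a nonzero multilinear polynomial in $\gamma(u_j)$ of degree at most two. Applying Lemma 9 to a pair of coordinates that covers a monomial of top degree, we see that it is nonzero with probability at least $p$. Thus each new $\chi_j$ escapes any given proper subspace with probability at least $p$. Since $m\ge2nN/p$, a Chernoff bound shows that, with probability $1-O(1/n)$, there are $n$ disjoint groups of neurons on each of which the $\chi_j$ span $\mathbb R^N$.

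Given $S$ and $G$, the matrix $\bar W(S)$ is fixed, and the corresponding vectors $X\tilde u_j\in\mathbb R^n$ are independent and have densities. If $X\tilde u_j$ were the $l$th standard basis vector throughout the $l$th group, the tensors $\chi_j\otimes X\tilde u_j$ would span $\mathbb R^{Nn}$. Some maximal minor is therefore a nonzero polynomial in the $X\tilde u_j$, and so the tensors span almost surely. This is the independence required in step 4.

In particular, the vectors $g_i\circ g_{i'}$, $i\le i'$, are linearly independent, so $\mathcal L=\mathrm{span}\{g_ig_i^\top\}$. Then $Y_1Y_2^+=G^\top D(G^\top)^+$ for a diagonal matrix $D$ whose entries are almost surely distinct and nonzero. Steps 2 and 3 therefore recover $S$, and Lemma 7 gives the required bound. ∎
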